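# The exact small-stepsize error floor of SNGDh and SNGDn and its jump at $\gamma^2(1+\varepsilon)=1$

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the stochastic momentum methods SNGDh and SNGDn of Chung, Hoai and Chung [1] when their stepsize, which is computed from the current sample, grows by a factor of at most $1+\varepsilon$ per iteration. The objective is a finite sum of $L$-smooth functions and has a minimizer. The stochastic gradients have second moment at most $\sigma^2$ and variance at most $s^2$ at every point. We determine the worst-case value of $\liminf_k\|\nabla f(x_k)\|^2$ in the limit where first the stepsizes become small and then the ratio $R$ of their upper and lower bounds becomes large. If the momentum $\gamma$ satisfies $\gamma^2(1+\varepsilon)\le1$, this floor is exactly $\varepsilon s^2$, or $\varepsilon\sigma^2/(1+\varepsilon)$ in terms of $\sigma$, independently of $\gamma$. If $\gamma^2(1+\varepsilon)>1$, it is of order $R^\theta s^2$ with an explicit $\theta>0$, and in terms of $\sigma$ it jumps to the trivial bound $\sigma^2$. The upper bounds hold for every nonanticipating stepsize rule with the same limits on growth and range. The lower bounds are one-dimensional examples, with small test tolerances, in which both methods diverge almost surely on a Huber function. They show that the two stochastic convergence theorems of [1] fail for every $\gamma\in[0,1)$ and every constant growth rate $\varepsilon>0$.

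**Key words.** Stochastic gradient descent, Heavy ball, Nesterov momentum, adaptive stepsize, lower bound, martingale inequality.

**AMS subject classifications.** 90C15, 90C26, 65K05, 60G42.

## 1 Introduction

Many learning tasks are finite sum problems of the form
$$\min_{x\in\mathbb R^n}\Big[f(x)=\frac1d\sum_{i=1}^d f_i(x)\Big],\tag{1}$$
where each $f_i$ is $L$-smooth and $L$ is unknown. The AdGD stepsize [2] and the NGD stepsize [3] replace $L$ by a secant estimate and limit how fast the stepsize may grow. Chung, Hoai and Chung [1] combined NGD with the momentum of Polyak [4] and Nesterov [5].

Their stochastic methods draw independent uniform mini-batches $\xi_k$ and put $g_k=\nabla f_{\xi_k}(x_k)$. With $v_0=0$ and $\gamma\in[0,1)$, they iterate
$$v_{k+1}=\gamma v_k+g_k,\qquad x_{k+1}=x_k-\lambda_kw_k.\tag{2}$$
Here $w_0=g_0$. For $k\ge1$, **SNGDh** takes $w_k=v_{k+1}$ and **SNGDn** takes $w_k=\gamma v_{k+1}+g_k$. Given $0<\eta_1<\eta_0$ and $0<\lambda_0<\lambda_{\max}$, the stepsize for $k\geq1$ is
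$$\lambda_k=\begin{cases}\eta_1\dfrac{\|x_k-x_{k-1}\|}{\|\Delta_k\|},&\text{if }\|\Delta_k\|>\dfrac{\eta_0}{\lambda_{k-1}}\|x_k-x_{k-1}\|,\\[2mm] \min\{(1+\varepsilon_{k-1})\lambda_{k-1},\lambda_{\max}\},&\text{otherwise,}\end{cases}\tag{3}$$
where $\Delta_k=\nabla f_{\xi_k}(x_k)-\nabla f_{\xi_k}(x_{k-1})$.

Let $\lambda_{\min}=\min\{\lambda_0,\eta_1/L\}$ and $R=\lambda_{\max}/\lambda_{\min}$, and let $\sigma^2$ bound the second moment of $g_k$. Theorems 4.1 and 4.2 of [1] state bounds which, as the number of iterations tends to infinity, give
$$\inf_k\mathbb E\|\nabla f(x_k)\|^2\le C(\gamma)\,R\,L\lambda_{\max}\,\sigma^2.\tag{4}$$
The positive sequence $\{\varepsilon_k\}$ is unrestricted, and Remark 4.1 of [1] points out that it need not be summable. We ask how the attainable accuracy really depends on this sequence.

It is known that correlation between $\lambda_k$ and $g_k$ can bias a method. Examples were given by Reddi et al. [6] for Adam, by Li and Orabona [7] for AdaGrad-type stepsizes, and by Orvieto et al. [8] for the Polyak stepsize. Zhang et al. [9] showed that Adam passes from divergence to convergence to a neighborhood as its second-moment parameter increases.

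The closest general upper bound is that of Chen et al. [10]. It controls the error by the total variation of the stepsizes, assuming an almost sure bound on the stochastic gradients. For $\varepsilon_k\equiv\varepsilon$ this leads to an error of order $\varepsilon$, with a constant depending on that almost sure bound. These works do not give the exact error in terms of the variance. We show that such a bound, uniform in $R$, exists only on one side of an explicit curve in the $(\gamma,\varepsilon)$ plane.

**Contributions:** We assume that (1) has a minimizer, and that the second moment and the variance of the stochastic gradient are at most $\sigma^2$ and $s^2$ at every point.

(i) We determine the **worst-case floor** of $\liminf_k\|\nabla f(x_k)\|^2$ for $\varepsilon_k\equiv\varepsilon$, letting first $L\lambda_{\max}\to0$ and then $R\to\infty$ (Theorem 5.1). With $\theta=\ln(\gamma^2(1+\varepsilon))/\ln(1+\varepsilon)$, the answer for both methods is the following.

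| | $\gamma^2(1+\varepsilon)\le1$ | $\gamma^2(1+\varepsilon)>1$ |
|---|---|---|
| floor divided by $s^2$ | $\varepsilon$ | of order $R^\theta$ |
| floor divided by $\sigma^2$ | $\varepsilon/(1+\varepsilon)$ | $1$ |

(ii) The **upper bounds** follow from a sharp martingale inequality (Lemma 3.1).

- They hold for every rule that uses the current and past samples, stays in $[\lambda_{\min},\lambda_{\max}]$, and grows by a factor of at most $1+\varepsilon$ per step. They also have a finite-time form (Theorem 3.1).
- The jump is caused by placing $\lambda_k$ outside the momentum buffer in (2). It does not occur for the Heavy ball recursion used in the deterministic part of [1] (Proposition 3.1).

(iii) The **lower bounds** are attained by rule (3) itself, in dimension one, for small tolerances $\eta_0,\eta_1$. The objective is convex, but its components are not.

- When $\gamma^2(1+\varepsilon)>1$ and $R$ is large, noise of arbitrarily small variance sends the iterates to infinity almost surely (Theorem 4.2).
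- For every $\gamma\in[0,1)$ and every $\varepsilon>0$, (4) fails for suitable problems and parameters (Corollary 5.1).

Section 2 fixes the assumptions and notation. Section 3 proves the upper bounds and Section 4 constructs the examples. Section 5 combines them.

## 2 Preliminaries

The following assumptions hold throughout.

**Assumption 2.1.** *Each $f_i$ is $L$-smooth, and $f$ attains its minimum $f_*$.*

**Assumption 2.2.** *There are constants $0<s\le\sigma$ such that, for all $x\in\mathbb R^n$,*
$$\mathbb E\|\nabla f_\xi(x)\|^2\le\sigma^2,\qquad \mathbb E\|\nabla f_\xi(x)-\nabla f(x)\|^2\le s^2.$$

The first inequality is Assumption 4.1 of [1], required here at every point and not only along the iterates. It implies the second with $s=\sigma$. It also gives $\|\nabla f\|\le\sigma$. Since $\xi$ takes finitely many values, all stochastic gradients are bounded by some constant, which will not enter our estimates.

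Let $\mathcal F_k$ be the $\sigma$-field generated by $\xi_0,\dots,\xi_k$. We fix $\varepsilon>0$ and write
$$q=1+\varepsilon,\qquad \mu_k=\nabla f(x_k),\qquad \Lambda_K=\sum_{k=1}^K\lambda_k.$$

**Definition 2.1.** A stepsize sequence is called **admissible** if $\lambda_0$ is deterministic, $\lambda_k$ is $\mathcal F_k$-measurable, and
$$0<\lambda_{\min}\le\lambda_k\le\lambda_{\max}\quad(k\ge0),\qquad \lambda_k\le q\lambda_{k-1}\quad(k\ge1).$$

Rule (3) is admissible when all $\varepsilon_k\le\varepsilon$. Indeed, its first branch gives $\eta_1/L\le\lambda_k<\lambda_{k-1}$, and its second gives $\lambda_{k-1}\le\lambda_k\le\min\{q\lambda_{k-1},\lambda_{\max}\}$.

For $k\ge1$, both methods satisfy
$$(1-\gamma)w_k=\sum_{j=0}^k\pi_jg_{k-j},\qquad \pi_j=\nu(1-\gamma)\gamma^j+(1-\nu)\mathbf 1_{\{j=0\}},\tag{5}$$
where $\nu=1$ for SNGDh and $\nu=\gamma$ for SNGDn. The weights $\pi_j$, $j\geq0$, sum to one, and
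$$\pi_0\ge1-\gamma,\qquad \pi_j\ge(1-\gamma)\gamma^{j+1},\qquad \sum_{j\ge k}\pi_j\le\gamma^k,\qquad \sum_{j\ge0}j\pi_j\le\frac{\gamma}{1-\gamma}.\tag{6}$$

We write $X_K\preceq Y_K$ if $X_K\le Y_K+M_K$ for all $K\ge1$, where $\{M_K\}$ is a zero-mean martingale with uniformly bounded increments. This implies $\mathbb EX_K\le\mathbb EY_K$. By the strong law for martingales, it also implies $X_K\le Y_K+o(K)$ almost surely.

## 3 Upper bounds for admissible stepsizes

### 3.1 A martingale inequality

Define
$$\beta=\begin{cases}\varepsilon,&\text{if }\gamma^2q\le1,\\[1mm] \Big(\sum_{j\ge0}\pi_j\sqrt{\rho_j}\Big)^2,&\text{if }\gamma^2q>1,\end{cases}\qquad\text{where }\rho_j=\min\{q^{j+1},R\}.$$

**Lemma 3.1.** *Let $\{\lambda_k\}$ be admissible. Let $y_k$, $k\ge1$, be uniformly bounded, $\mathcal F_k$-measurable real random variables with $\mathbb E[y_k\mid\mathcal F_{k-1}]=0$. Then, for every $t>0$,*
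$$-2\sum_{k=1}^K\lambda_k\sum_{j=0}^{k-1}\pi_jy_{k-j}\preceq\frac{\lambda_0+\beta\Lambda_K}{t}+t\sum_{k=1}^K\lambda_{k-1}y_k^2.\tag{7}$$
*Moreover, if $\gamma^2q>1$, then $\beta\le C(\gamma,\varepsilon)R^\theta$, where $\theta=\ln(\gamma^2q)/\ln q$.*

*Proof.* Replacing $y_k$ by $ty_k$, we may take $t=1$.

**Case 1:** $\gamma^2q\le1$. The left side of (7) is linear in $\pi$. The weights (5) are a convex combination of the geometric weights with ratios $\gamma$ and $0$. Hence it suffices to treat $\pi_j=(1-\gamma)\gamma^j$.

Put
$$Z_0=0,\qquad Z_k=\gamma Z_{k-1}+y_k+\varepsilon,\qquad P_k=\lambda_k(1-\gamma Z_k)^2.$$
Expanding the squares verifies the identity
$$2(1-\gamma)Z=\varepsilon+\Big(\frac1q-\gamma^2\Big)Z^2+(1-\gamma Z)^2-\frac{(q-Z)^2}{q}\qquad(Z\in\mathbb R).\tag{8}$$
The coefficient $1/q-\gamma^2$ is nonnegative. Also, $q-Z_k=1-\gamma Z_{k-1}-y_k$ and $\lambda_k/q\le\lambda_{k-1}$. Multiplying (8) at $Z=Z_k$ by $\lambda_k$, we obtain
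$$\begin{aligned}2(1-\gamma)\lambda_kZ_k&\ge\varepsilon\lambda_k+P_k-\lambda_{k-1}(1-\gamma Z_{k-1}-y_k)^2\\&=\varepsilon\lambda_k+P_k-P_{k-1}-\lambda_{k-1}y_k^2+2\lambda_{k-1}(1-\gamma Z_{k-1})y_k.\end{aligned}\tag{9}$$
The last term is a bounded martingale difference. On the other hand,
$$(1-\gamma)Z_k\le\varepsilon+\sum_{j=0}^{k-1}\pi_jy_{k-j}.$$
Summing (9) over $k$ and using $P_0=\lambda_0$ and $P_K\ge0$ gives (7).

**Case 2:** $\gamma^2q>1$. For $j\le k-1$ we have $\lambda_k\le\rho_j\lambda_{k-j-1}$. Therefore
$$-2\lambda_ky_{k-j}\le\lambda_k\Big(\sqrt{\beta\rho_j}+\frac{y_{k-j}^2}{\sqrt{\beta\rho_j}}\Big)\le\sqrt{\rho_j}\Big(\sqrt\beta\,\lambda_k+\frac{\lambda_{k-j-1}y_{k-j}^2}{\sqrt\beta}\Big).$$
Multiplying by $\pi_j$ and summing over $j$ and $k$ gives (7).

Finally, split the series for $\sqrt\beta$ at $N=\log_qR$ and use $\pi_j\le\gamma^j$. This yields
$$\sqrt\beta\le\Big(\frac{\gamma q}{\gamma\sqrt q-1}+\frac1{1-\gamma}\Big)(\gamma\sqrt q)^N,$$
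and $(\gamma\sqrt q)^N=R^{\theta/2}$. ∎

### 3.2 The bound on the gradient

**Theorem 3.1.** *Let $\{x_k\}$ be generated by either version of (2) with admissible stepsizes. Put*
$$b=\min\Big\{\beta s^2,\frac{\beta\sigma^2}{1+\beta}\Big\},\qquad e=\frac{6RL\lambda_{\max}\sigma^2}{(1-\gamma)^2}.$$
*Then, for every $K\ge1$,*
$$\frac{\mathbb E\sum_{k=1}^K\lambda_k\|\nabla f(x_{k+1})\|^2}{\mathbb E\sum_{k=1}^K\lambda_k}\le b+e+\frac1K\Big(\frac{2(1-\gamma)(f(x_0)-f_*)}{\lambda_{\min}}+\frac{4R\sigma^2}{1-\gamma}+e\Big).\tag{10}$$
*Moreover, almost surely,*
$$\liminf_{k\to\infty}\|\nabla f(x_k)\|^2\le b+e.\tag{11}$$

*Proof.* **Step 1: separating the noise.** We compare gradients across the memory of the buffer, as in [11]. Put
$$S^2=\sum_{k=0}^K\|g_k\|^2,\qquad H=\frac{L\lambda_{\max}}{1-\gamma}.$$
By (5), $\pi_0\ge1-\gamma$ and Young's convolution inequality,
$$\sum_{k=0}^K\|x_{k+1}-x_k\|^2\le\frac{\lambda_{\max}^2S^2}{(1-\gamma)^2}.\tag{12}$$
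Smoothness and Minkowski's inequality then give, for $j\ge0$,
$$\sum_{k=j}^K\|\mu_k-\mu_{k-j}\|^2\le(jHS)^2,\qquad\sum_{k=j}^K\|\mu_{k+1}-\mu_{k-j}\|^2\le((j+1)HS)^2.\tag{13}$$

Sum the descent inequality
$$f(x_{k+1})\le f(x_k)+\langle\mu_k,x_{k+1}-x_k\rangle+\frac L2\|x_{k+1}-x_k\|^2$$
over $k=0,\dots,K$. Since $-\lambda_0\langle\mu_0,g_0\rangle\preceq0$, we get
$$\sum_{k=1}^K\lambda_k\sum_{j=0}^k\pi_j\langle\mu_k,g_{k-j}\rangle\preceq(1-\gamma)(f(x_0)-f_*)+\frac{\lambda_{\max}HS^2}{2}.\tag{14}$$

Let $y_k=\langle\mu_k,g_k-\mu_k\rangle$. For $j<k$, the bound $\|\nabla f\|\le\sigma$ gives
$$\langle\mu_k,g_{k-j}\rangle\ge\|\mu_{k+1}\|^2+y_{k-j}-2\sigma\|\mu_{k+1}-\mu_{k-j}\|-\|\mu_k-\mu_{k-j}\|\,\|g_{k-j}\|.\tag{15}$$
For $j=k$ we use $\langle\mu_k,g_0\rangle\ge-\sigma\|g_0\|$. Write
$$A_K=\sum_{k=1}^K\lambda_k\|\mu_{k+1}\|^2,\qquad T_K=\sum_{k=1}^K\lambda_k\sum_{j=0}^{k-1}\pi_jy_{k-j}.$$
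Insert (15) in (14), and use $\sum_{j<k}\pi_j\ge1-\gamma^k$, the Cauchy–Schwarz inequality and (13). We obtain
$$\begin{aligned}A_K+T_K\preceq{}&(1-\gamma)(f(x_0)-f_*)+\lambda_{\max}\Big(\sigma\|g_0\|+\frac{\gamma\sigma^2}{1-\gamma}\Big)\\&+\lambda_{\max}H\Big(\frac{S^2}2+\sum_{j\ge0}\pi_j\big(2(j+1)\sigma\sqrt K\,S+jS^2\big)\Big).\end{aligned}$$
Now $\sigma\|g_0\|\preceq\sigma^2$, $S^2\preceq(K+1)\sigma^2$ and $2\sigma\sqrt K\,S\le K\sigma^2+S^2$. Together with (6), these give
$$A_K+T_K\preceq Q_K:=(1-\gamma)(f(x_0)-f_*)+\frac{\lambda_{\max}\sigma^2}{1-\gamma}+\frac{3(K+1)L\lambda_{\max}^2\sigma^2}{(1-\gamma)^2}.\tag{16}$$

**Step 2: applying Lemma 3.1.** With $u_k=\|\mu_k\|^2$, Assumption 2.2 gives
$$\mathbb E[y_k^2\mid\mathcal F_{k-1}]\le u_k\min\{s^2,\sigma^2-u_k\}.$$
If $b=\beta s^2$, take $t=1/s^2$ and $\kappa=0$. Otherwise take $t=(1+\beta)/\sigma^2$ and $\kappa=\beta$. In both cases $\beta/t=b$, $1/t\le\sigma^2$, and
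$$t\,\mathbb E[y_k^2\mid\mathcal F_{k-1}]\le\varphi(u_k),\qquad\varphi(u):=(1-\kappa)u+\kappa b.$$
In the second case this follows from $\varphi(u)-tu(\sigma^2-u)=t(u-b)^2$.

On $[0,\sigma^2]$ we have $0\le\varphi\le(1+\kappa)\sigma^2$. Shifting the index by one therefore yields
$$t\sum_{k=1}^K\lambda_{k-1}y_k^2\preceq(1+\kappa)\lambda_0\sigma^2+(1-\kappa)A_K+\kappa b\Lambda_K.$$
Combining this with (7) and (16), we get
$$(1+\kappa)(A_K-b\Lambda_K)\preceq2Q_K+(2+\kappa)\lambda_0\sigma^2.$$
Hence $A_K\preceq b\Lambda_K+2Q_K+2\lambda_0\sigma^2$.

Since $\Lambda_K\ge K\lambda_{\min}$, taking expectations gives (10). The almost sure consequence is $\limsup_KA_K/\Lambda_K\le b+e$, which implies (11). ∎

**Remark 3.1.** Suppose that $\gamma^2q\le1$ and that $\lambda_k\le q\lambda_{k-1}$ holds only after some fixed index. Then finitely many of the inequalities (9) are lost, each by a bounded amount, so (11) remains true. Letting $\varepsilon\downarrow0$ shows that SNGDh and SNGDn satisfy $\liminf_k\|\nabla f(x_k)\|^2\le e$ almost surely whenever $\varepsilon_k\to0$. This recovers an almost sure version of (4) for the schedule $\varepsilon_k=k^{-0.9}$ in the experiments of [1], provided the cap $\lambda_{\max}$ is enforced.

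The next proposition shows that the restriction $\gamma^2q\le1$ disappears when each gradient keeps the stepsize with which it was sampled.

**Proposition 3.1.** *Let $x_{-1}=x_0$ and $x_{k+1}=x_k-\lambda_kg_k+\gamma(x_k-x_{k-1})$, with admissible stepsizes. Then (11) holds with $\beta=\varepsilon$ for every $\gamma\in[0,1)$.*

*Proof.* With $\nu=1$ we have
$$(1-\gamma)(x_k-x_{k+1})=\sum_{j=0}^k\pi_j\lambda_{k-j}g_{k-j}.$$
Thus (12) and (13) remain true, and (14) holds with $\lambda_k$ replaced by $\lambda_{k-j}$ inside the inner sum.

Use (15) with $\mu_{k-j+1}$ in place of $\mu_{k+1}$, which does not increase the error bounds. The main terms sum to
$$\sum_{i=1}^K(1-\gamma^{K-i+1})\lambda_i\big(\|\mu_{i+1}\|^2+y_i\big)=A_K+\sum_{i=1}^K\lambda_iy_i+O(1).$$
Hence (16) holds up to a bounded term, with $T_K=\sum_{i=1}^K\lambda_iy_i$. Step 2 now applies, using Lemma 3.1 with $\gamma=0$. ∎

## 4 Divergent examples for SNGDh and SNGDn

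In this section $n=1$, the batch size is one, and $\varepsilon_k\equiv\varepsilon$. For $\tau>1$ and $R\ge\tau$, we consider the parameters
$$\eta_0=\tau\eta_1,\qquad\lambda_{\min}=\frac{\eta_1}L\le\lambda_0<\lambda_{\max}=\frac{R\eta_1}{L}.\tag{17}$$
The objective is the Huber function
$$f(x)=\begin{cases}x^2/(2r),&|x|\le r,\\ |x|-r/2,&|x|>r,\end{cases}\qquad r=\frac{2\lambda_{\max}}{\eta_0}=\frac{2R}{\tau L}.\tag{18}$$
The proofs in this section use only that $|f'|\le1$ and that $f'$ is $(1/r)$-Lipschitz. Note that $1/r\le L/2$.

### 4.1 Controlling the secant test

To control which samples activate the first branch of (3), we add small ripples to the derivatives. Let $\mathcal G$ be the set of $m\ge2$ equally spaced points from $-a$ to $a$.

**Lemma 4.1.** *For any $a,\ell,D>0$ and $m\ge2$, there is a finite family of $(2a/\ell)$-Lipschitz functions $\psi:\mathbb R\to[-a,a]$ with a common period such that a uniformly chosen $\psi$ satisfies:*

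*(i) $\mathbb E\psi(x)=0$ for all $x$.*

*(ii) For all $z\in\mathbb R$ and $0<|x-x'|\le D$,*
$$\mathbb P\Big(|z+\psi(x)-\psi(x')|<\frac a{2m}\min\Big\{1,\frac{|x-x'|}\ell\Big\}\Big)\le\frac1m.$$

*Proof.* Take an integer $n_0\ge D/\ell+2$ and independent uniform variables $V_0,\dots,V_{n_0-1}$ on $\mathcal G$. Let $\psi$ be the piecewise linear function with $\psi(j\ell)=V_{j\bmod n_0}$ for $j\in\mathbb Z$. Only (ii) needs proof.

By symmetry we may assume $t=x/\ell<t'=x'/\ell$. With $\phi(t)=\max\{0,1-|t|\}$,
$$\psi(x)-\psi(x')=\sum_j\alpha_jV_{j\bmod n_0},\qquad\alpha_j=\phi(t-j)-\phi(t'-j).$$
The indices with $\alpha_j\ne0$ lie in $(t-1,t'+1)$, so they are distinct modulo $n_0$. Put $i=\lfloor t\rfloor$. There are three cases:

- If $t'\le i+1$, then $\alpha_i=t'-t$.
- If $i+1<t'\le i+2$, then $\alpha_i-\alpha_{i+2}=t'-t$.
- If $t'>i+2$, then $\alpha_i+\alpha_{i+1}=1$.

Hence some $j$ has $|\alpha_j|\ge\frac12\min\{1,t'-t\}$. Condition on all the variables except $V_{j\bmod n_0}$. Then $z+\psi(x)-\psi(x')$ takes $m$ equally likely values, with spacing $2a|\alpha_j|/(m-1)$. The interval in (ii) is shorter than this spacing, so it contains at most one of them. ∎

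Given $m\ge2$ and $B>0$, we apply Lemma 4.1 with
$$a=2m^2B\eta_0,\qquad\ell=4a/L,\qquad D=B\lambda_{\max}.$$
A sample $\xi$ consists of three independent parts:

- a *type* $(c,\chi)\in\mathbb R\times\{0,1\}$, which takes two values with rational probabilities and has $\mathbb Ec=0$;
- a uniform point $U\in\mathcal G$;
- a uniformly chosen ripple $\psi$.

Define $f_\xi$ by $f_\xi(0)=0$ and
$$f_\xi'(x)=f'(x)+c+U+\chi\psi(x).\tag{19}$$
After repeating components, this is uniform sampling from a finite sum with mean $f$. Each component is $L$-smooth, since $1/r+2a/\ell\le L$. Assumption 2.2 holds with any $s^2\ge\mathbb Ec^2+2a^2$ and $\sigma^2=1+s^2$.

**Lemma 4.2.** *For (19), both SNGDh and SNGDn have the following properties.*

*(i) If $k\geq1$ and either $\chi_k=0$ or $|w_{k-1}|\ge8m^2B$, then $\lambda_k=\min\{q\lambda_{k-1},\lambda_{\max}\}$.*

*(ii) Let $I_k$ be the indicator of the event $\{\chi_k=1,\ |w_{k-1}|\le B\}$. Then, almost surely,*
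$$\sum_{k=1}^K\lambda_kI_k\le\frac{3q^2}m\Lambda_K+8mq\tau\lambda_{\min}K+o(K).\tag{20}$$

*Proof.* (i) The test in (3) reads $|\Delta_k|>\eta_0|w_{k-1}|$. It fails in the stated cases, because
$$|\Delta_k|\le\frac{\lambda_{\max}|w_{k-1}|}r+2a\chi_k=\frac{\eta_0|w_{k-1}|}2+4m^2B\eta_0\chi_k.$$

(ii) First consider the indices $k\ge2$ with $w_{k-1}=0$. The variable $U_{k-1}$ enters $w_{k-1}$ with a nonzero coefficient, so $\mathbb P(w_{k-1}=0\mid\mathcal F_{k-2})\le1/m$. Since $\lambda_k\le q^2\lambda_{k-2}$, these indices contribute at most $(q^2/m)\Lambda_K+o(K)$ almost surely.

Next suppose that $0<|w_{k-1}|\le B$ and $\chi_k=1$. Condition on $\mathcal F_{k-1}$ and on the type of $\xi_k$. By Lemma 4.1, outside an event of probability at most $1/m$,
$$|\Delta_k|\ge\frac a{2m}\min\Big\{1,\frac{|x_k-x_{k-1}|}\ell\Big\}.$$
Both branches of (3) give $\lambda_k\le q\eta_0|x_k-x_{k-1}|/|\Delta_k|$. Consequently,
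$$\lambda_k\le\frac{2mq\eta_0}a\max\{B\lambda_{k-1},\ell\}\le\frac qm\lambda_{k-1}+8mq\tau\lambda_{\min}.$$
On the exceptional event we use $\lambda_k\le q\lambda_{k-1}$. Therefore
$$\mathbb E\big[\lambda_kI_k\mathbf 1_{\{w_{k-1}\ne0\}}\mid\mathcal F_{k-1}\big]\le\frac{2q}m\lambda_{k-1}+8mq\tau\lambda_{\min}.$$
The strong law for martingales gives (20). ∎

### 4.2 An example for every momentum

In the first example, the samples that point toward the minimizer also reduce the stepsize. This idea goes back to the counterexample to Adam in [6]. Here their probability is tuned to the critical value $\varepsilon/q$.

**Theorem 4.1.** *Let $\gamma\in[0,1)$, $\varepsilon>0$, $\tau>1$ and $\zeta>0$. There are $R_0\geq\tau$ and $\bar\eta>0$ with the following property. Whenever (17) holds with $R\ge R_0$ and $\eta_1\le\bar\eta$, there is a finite sum with objective (18) that satisfies Assumptions 2.1 and 2.2 with*
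$$s^2=\frac1\varepsilon+\zeta,\qquad\sigma^2=1+s^2,$$
*on which SNGDh and SNGDn satisfy $\liminf_Kx_K/K>0$ almost surely, from every $x_0$.*

*Proof.* As $p\uparrow\varepsilon/q$, we have $(1-p)/p\downarrow1/\varepsilon$. We can thus choose $\delta\in(0,\frac12]$ and a rational $p\in(0,\varepsilon/q)$ with
$$(1+2\delta)^2\frac{1-p}p+2\delta^2\le\frac1\varepsilon+\zeta.\tag{21}$$
Note that $(1-p)q>1$. Use the types
$$(c,\chi)=\begin{cases}(-(1+2\delta),\,0)&\text{with probability }1-p,\\ ((1+2\delta)(1-p)/p,\,1)&\text{with probability }p.\end{cases}$$
Call samples of the first type *quiet*.

Set $B=(2+2/p)/(1-\gamma)$. Choose integers $N_0\ge1$, $m\ge2$ and $N\ge1$, in this order, so that with $\Gamma=(B+1)N_0q^{N_0}$,
$$B\gamma^{N_0}\le\frac\delta2,\qquad\frac{3\Gamma q^2}m\le\frac\delta4,\qquad\frac\delta4\big((1-p)q\big)^N>8\Gamma mq\tau.\tag{22}$$
Take $R_0=\max\{\tau,q^N\}$ and $\bar\eta=\delta/(2m^2B\tau)$. Then $a\le\delta$, and (21) gives the claimed variance bound.

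Every gradient satisfies $|g_k|\le(1-\gamma)B$. Hence $|w_k|\le B$, and $I_k=\chi_k$. A quiet sample has $g_k\le-\delta$.

Let $k\ge N_0$. If the samples $k-N_0+1,\dots,k$ are all quiet, then (5) and (6) give
$$w_k\le-\delta+B\gamma^{N_0}\le-\delta/2.$$
Otherwise, some $j$ among these indices has $I_j=1$, and $\lambda_k\le q^{N_0}\lambda_j$. Each $j$ is used for at most $N_0$ values of $k$. Using (20) and (22), we obtain
$$x_{K+1}\ge\frac\delta2\Lambda_K-\Gamma\sum_{j=1}^K\lambda_jI_j-O(1)\ge\frac\delta4\Lambda_K-8\Gamma mq\tau\lambda_{\min}K-o(K).\tag{23}$$

By Lemma 4.2(i), the stepsize after $N$ consecutive quiet samples is at least $q^N\lambda_{\min}$. The strong law for finitely dependent sequences therefore gives
$$\liminf_K\Lambda_K/K\ge\big((1-p)q\big)^N\lambda_{\min}\quad\text{almost surely.}$$
The conclusion follows from (23) and the last inequality in (22). ∎

### 4.3 An example for $\gamma^2(1+\varepsilon)>1$

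The second example uses a different mechanism. A rare gradient of size about $\gamma^{-N}$ dominates the buffer for $N$ steps. During these steps the displacement is too long for the test to detect the ripples, so the stepsize grows by $q^N$. A probability of order $q^{-N}$ is then enough to determine the drift, while the variance is only of order $(\gamma^2q)^{-N}$.

**Theorem 4.2.** *Let $\gamma\in(0,1)$ and $\varepsilon>0$ satisfy $\gamma^2q>1$, and let $\tau>1$. There are $C>0$ and $R_0\geq\tau$, depending only on $\gamma,\varepsilon,\tau$, such that each $R\ge R_0$ has an $\bar\eta>0$ with the following property. Whenever (17) holds with $\eta_1\le\bar\eta$, there is a finite sum with objective (18) that satisfies Assumptions 2.1 and 2.2 with*
$$s^2=CR^{-\theta},\qquad\sigma^2=1+s^2,$$
*on which SNGDh and SNGDn satisfy $\liminf_Kx_K/K>0$ almost surely, from every $x_0$.*

*Proof.* Put
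$$W=\frac3{1-\gamma},\quad B=3qW,\quad m=\lceil6q^2\rceil,\quad N=\lfloor\log_qR\rfloor,\quad M=\frac{W+8m^2B}{\gamma^{N+1}}.$$
Choose a rational $p$ with $17m\tau\le pq^N\le18m\tau$. Since $\gamma q>1$, we have $p\le\frac12$ and $pM\le\frac12$ when $R$ is large. Use the types
$$(c,\chi)=\begin{cases}(-M,\,1)&\text{with probability }p,\\ (pM/(1-p),\,1)&\text{with probability }1-p.\end{cases}$$
Call samples of the first type *rare*, and choose $\bar\eta$ so that $a\le\frac12R^{-\theta/2}$.

We have $\mathbb Ec^2=pM^2/(1-p)\le2pM^2$, which is at most a constant times $(\gamma^2q)^{-N}$. Since $(\gamma^2q)^{-N}\le\gamma^2q\,R^{-\theta}$, the variance is at most $CR^{-\theta}$.

Every sample has $g_k\le3$, and a rare sample has $g_k\le3-M$. In particular, $w_k\le W$ for all $k$. If sample $j\ge1$ is rare, then (5) and (6) give, whatever the other samples are,
$$w_{j+i}\le W-\gamma^{i+1}M\le-8m^2B,\qquad i=0,\dots,N.$$
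By Lemma 4.2(i), $\lambda_{j+N}\ge q^N\lambda_{\min}$. Define
$$J_K=\sum_{k=1}^K\lambda_k\mathbf 1_{\{w_k<-B\}}.$$
Distinct rare indices $j$ give distinct terms $k=j+N$ of this sum. By the strong law of large numbers, almost surely,
$$\liminf_KJ_K/K\ge pq^N\lambda_{\min}\ge17m\tau\lambda_{\min}.\tag{24}$$

Since $w_{k-1}\le W\le B$ and $\chi_k=1$, we have $I_k=0$ only if $w_{k-1}<-B$. In that case we use $\lambda_k\le q\lambda_{k-1}$. Together with (20) and $3q^2/m\le\frac12$, this gives
$$\Lambda_K\le qJ_K+\tfrac12\Lambda_K+8mq\tau\lambda_{\min}K+o(K).$$
Thus $\Lambda_K\le2qJ_K+16mq\tau\lambda_{\min}K+o(K)$, and
$$x_{K+1}\ge x_1+BJ_K-W\Lambda_K\ge qW\big(J_K-16m\tau\lambda_{\min}K\big)-o(K).$$
The conclusion follows from (24). ∎

## 5 The exact floor

**Definition 5.1.** Fix $\gamma\in[0,1)$, $\varepsilon>0$, $R>1$ and one of the two methods, run with $\varepsilon_k\equiv\varepsilon$. For a given problem, starting point and choice of parameters, let $G^2$ be the essential supremum of $\liminf_k\|\nabla f(x_k)\|^2$. The **floors** are
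$$\Phi_R=\lim_{h\downarrow0}\sup\Big\{\frac{G^2}{s^2}:L\lambda_{\max}\frac{\sigma^2}{s^2}\le h\Big\},\qquad\Psi_R=\lim_{h\downarrow0}\sup\Big\{\frac{G^2}{\sigma^2}:L\lambda_{\max}\le h\Big\}.$$
The suprema run over all problems satisfying Assumptions 2.1 and 2.2, all starting points, and all parameters with $\lambda_{\max}/\lambda_{\min}=R$.

**Theorem 5.1.** *The following statements hold for both SNGDh and SNGDn.*

*(i) If $\gamma^2(1+\varepsilon)\le1$, then $\Phi_R\le\varepsilon$ and $\Psi_R\le\varepsilon/(1+\varepsilon)$ for every $R$, and*
$$\lim_{R\to\infty}\Phi_R=\varepsilon,\qquad\lim_{R\to\infty}\Psi_R=\frac\varepsilon{1+\varepsilon}.$$

*(ii) If $\gamma^2(1+\varepsilon)>1$, there are $C_1,C_2>0$, depending only on $\gamma$ and $\varepsilon$, such that*
$$C_1R^\theta\le\Phi_R\le C_2R^\theta\quad\text{for all large }R,\qquad\lim_{R\to\infty}\Psi_R=1.$$

*The same statements hold if the suprema also run over all admissible stepsize rules.*

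*Proof.* The upper bounds follow from (11), from the estimate of $\beta$ in Lemma 3.1, and from $\|\nabla f\|\le\sigma$. They hold for all admissible rules.

For the lower bounds, use Theorems 4.1 and 4.2 with $\tau=2$. In these examples $f'(x_k)=1$ for all large $k$, almost surely, so $G=1$. With $R$, $s$ and $\sigma$ fixed, $L\lambda_{\max}=R\eta_1$ can be made arbitrarily small.

For large $R$, Theorem 4.1 therefore gives
$$\Phi_R\ge\frac1{1/\varepsilon+\zeta},\qquad\Psi_R\ge\frac1{1+1/\varepsilon+\zeta},$$
where $\zeta>0$ is arbitrary. When $\gamma^2q>1$, Theorem 4.2 gives $\Phi_R\ge R^\theta/C$ and $\Psi_R\ge1/(1+CR^{-\theta})$. ∎

**Corollary 5.1.** *For every $\gamma\in[0,1)$ and $\varepsilon>0$, inequality (4) fails for both methods on some problem with $\varepsilon_k\equiv\varepsilon$, whatever the constant $C(\gamma)$. Hence Theorems 4.1 and 4.2 of [1] do not hold as stated.*

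*Proof.* Take the example of Theorem 4.1 with $\tau=2$, $\zeta=1$ and $R=R_0$. It satisfies all the assumptions of [1]. The right side of (4) equals $C(\gamma)R^2\eta_1\sigma^2$, which is less than $\frac12$ for small $\eta_1$.

Now replace $f'$ by the constant $1$ in (19), and start at $0$. The proof of Theorem 4.1 still applies, so the iterates tend to $+\infty$ almost surely. Thus, for some $T$, they all stay above $-T$ with probability at least $\frac12$.

Let $x_0\ge T+r$ be a multiple of the period of the ripples. Starting at $x_0$ translates this run by $x_0$. With probability at least $\frac12$ the translated run stays in $[r,\infty)$, where it coincides with the run on the Huber problem. Hence $\mathbb E|f'(x_k)|^2\ge\frac12$ for every $k$. ∎

**Remark 5.1.** The gap in [1] lies in the passage from (44) to (45) there, and likewise from (56) to (57). The random stepsize is replaced by $\lambda_{\min}$ in front of an inner product that can be negative. Lemma 3.1 bounds the correlation that this step omits.

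## 6 Conclusions

For smooth finite sums with uniformly bounded second moments, a constant growth rate $\varepsilon$ in SNGDh and SNGDn produces a worst-case error that does not vanish with the stepsize. In the limit of small stepsizes and a wide stepsize range, this error is exactly $\varepsilon s^2$ up to and including the curve $\gamma^2(1+\varepsilon)=1$. Beyond the curve it is of order $R^\theta s^2$, so only the cap $\lambda_{\max}$ keeps it proportional to the variance. For $\gamma=0.9$ the critical growth rate is $\varepsilon=19/81$.

The matching examples use small tolerances and nonconvex components. We have not determined the floor for convex components, nor its exact value at a fixed $L\lambda_{\max}$ or a fixed $R$.
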